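# Non-Stationary Delayed Bandits with Markov Signals: The Price of Delay Is a Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

A long-term outcome, such as a purchase or a renewal, is usually preceded by a sequence of intermediate signals. We study non-stationary bandits in which each action sends a user into an unknown absorbing Markov chain. The chain is observed one step per round, and the reward is the state in which the user is absorbed. With $K$ actions, $T$ rounds and $L$ stationary segments, we give a polynomial-time algorithm with dynamic regret $\tilde O(\sqrt{KLT}+\tau_*)$, where $\tau_*$ solves $\tau=\det(I+G/\tau)$ and $G$ is the fundamental matrix of the chain. The algorithm knows neither the chain nor $L$. For every list of relaxation times, the bound is tight up to logarithmic factors on some chain with those relaxation times. Over chains with $S$ states and mean delay at most $D$, the minimax price of delay is $\tilde\Theta(\min\{S,L\}D^{S/(S+1)})$, which is sublinear in $D$ for fixed $S$. We also determine the minimax regret when the signals arrive in layers of arbitrary widths.

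## 1. Introduction

A recommender system that optimizes a long-term metric must act before its earlier actions have been evaluated. If the environment changes, a learner that only uses rewards pays for this wait after every change. Building on Mann et al. (2019), Vernade, György and Mann (2020) proposed a way out. In their non-stationary delayed (NSD) bandit model, an action immediately produces one of $S$ signals, and a reward follows $D$ rounds later. The law of the signal may change, while the link from signal to reward is fixed. Their regret bound has a delay term of order $SD$, whatever the number of changes.

In practice, signals keep arriving. A user downloads a book, opens it, puts it aside, returns to it, and finally finishes or abandons it. Vernade et al. left the extension to several successive layers of signals as an open direction. It raises a question that a single signal cannot: *which property of the signal process determines the cost of waiting?*

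The length of the delay is not the answer. Suppose that users stay in an undecided state for a geometric time with mean $D$. After $t$ rounds the learner has watched about $t^2/2$ steps in that state, so the first outcomes appear after about $\sqrt D$ rounds. It is not clear that such early evidence can be used in general. The users who finish first are a biased sample, the chain may have cycles and rarely visited states, and each change may send users to a different part of it.

In this paper we answer the question for Markov signals. Let $G$ be the matrix of expected visit counts of the chain, and define the **effective delay** $\tau_*$ by

$$\tau_*=\det\left(I+G/\tau_*\right).\tag{1}$$

We prove that delay adds only $\tilde O(\tau_*)$ to the optimal non-delayed regret $\sqrt{KLT}$. This term is paid once, for all actions and all changes together, and it is the best possible bound in terms of the relaxation times of the chain. It is of order $\sqrt D$ in the example above. In the one-signal model, $\tau_*=O(\operatorname{tr}G)$ and $\operatorname{tr}G=S(D+1)$, which recovers the delay term of Vernade et al.

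Section 2 defines the model and Section 3 describes the algorithm. Section 4 states the upper and lower bounds. Sections 5 and 6 discuss related work and open questions. All proofs are in the appendices.

## 2. Setting

**Notation.** We write $[N]=\{1,\dots,N\}$. Distributions and counts are row vectors, and inequalities between vectors or matrices are entrywise. Logarithms are natural unless a base is shown.

**Learning scenario.** There are $K\ge2$ actions, $T\ge 2$ rounds, a set $[S]$ of signal states, and two absorbing outcomes with rewards $0$ and $1$. An unknown Markov chain on these states reaches an outcome almost surely from everywhere. In round $t$:

- The learner chooses $A_t\in[K]$.
- User $t$ enters at a state drawn from $p_t(A_t)$. This state may be an outcome.
- Every user at a signal state, including the new one, takes one independent step of the chain.

The learner observes the entry and all the steps at the end of round $t+d$, where $d\ge0$ is a fixed *lag*. The case of interest is $d=0$; positive lags will serve in a reduction. The reward of $A_t$ is the outcome that user $t$ eventually reaches. Its delay is random and may depend on the reward. Rewards in $[0,1]$ reduce to this case by randomized rounding.

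Let $P$ be the transition matrix restricted to $[S]$, and let $G=(I-P)^{-1}$. The row sums of $G$ are the mean delays from the signal states. Its eigenvalues $\tau_1,\dots,\tau_S$ are the *relaxation times*. Put

$$C(\tau)=\det(I+G/\tau)=\prod_{i=1}^S(1+\tau_i/\tau).$$

This function decreases from $\infty$ to $1$ (Lemma 4), so (1) has a unique positive solution, and $\tau_*>1$.

A problem is **layered** if the signal states are divided into layers $0,\dots,D$ of widths $S_0,\dots,S_D$, users enter in layer $0$, each step leads to the next layer, and layer $D$ leads to the outcomes. A signal that stays unchanged for several rounds is represented by repeating its layer. The one-signal model consists of $D+1$ copies of the same layer.

**Non-stationary entries.** The sequence $(p_t)$ is fixed in advance and is constant on each of at most $L\le T$ consecutive segments. The chain does not change.

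**Expected return and dynamic regret.** Let $\rho_t(a)$ be the probability that a user entering according to $p_t(a)$ reaches outcome $1$. The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_a\rho_t(a)-\rho_t(A_t)\Big).$$

## 3. Algorithm

The algorithm evaluates an action by sending simulated walkers along the steps that real users have already taken. For each signal state $s$, it lists the destinations $\xi_{s,1},\xi_{s,2},\dots$ of all steps out of $s$, in order of time, with ties broken by order of arrival. Let $N_t(s)$ be the number of such steps in rounds $1,\dots,t$.

**Replays.** A replay takes a configuration $z$ of walkers and a *budget* $N$. As long as some walker is at a signal state $s$ from which fewer than $N(s)$ moves have been made, it moves to the next unread element of the list of $s$. Every replay starts at the beginning of the lists. Walkers that end at signal states are *stuck*. The result does not depend on the order of the moves (Lemma 1).

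**Tests.** For a confidence parameter $\delta\in(0,1)$, set

$$\lambda=\lceil\log(30KT^3/\delta)\rceil,\qquad \bar m=\lceil\log_4T\rceil,\qquad \Delta_m=2^{-m},\qquad n_m=16\lambda4^m .$$

Level $m\in\{0,\dots,\bar m-1\}$ owns the rounds congruent to $m$ modulo $\bar m$. It cuts time into consecutive *blocks* of $14\bar m n_m$ rounds, and so owns $14n_m$ rounds in each.

To *test* an action in a block, the level plays it in all its rounds. The first $12n_m$ of these form the *warm-up*, the next $n_m$ the *middle*, and the last $n_m$ the *query*. Let $z$ be the entry states of the query users, and let $t_0$ be the first query round. When the block has been observed, the algorithm replays $z$ with budget $N_{t_0-1}$. The test returns the number $B$ of stuck walkers and the fraction $v$ of all walkers that reach outcome $1$. It *succeeds* if $B\le n_m\Delta_m$, and *fails* otherwise.

**Algorithm 1: NSD-Replay** (input: $K,T,\delta$).

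The algorithm runs in epochs $k=1,2,\dots$. An epoch starts with the active set $\mathcal A_0=[K]$, no other active sets, and no reference values. The lists are never erased. At the start of each of its blocks, level $m$ chooses a mode.

1. If $\mathcal A_m$ is undefined, it idles.
2. *Calibration.* If some $a\in\mathcal A_m$ has no reference $v_m(a)$, it continues a sequence of passes $j=0,1,\dots$. Pass $j$ runs $2^j$ tests of each action that had no reference when the pass began, and then idles until the results have arrived.
3. *Monitoring.* Otherwise, with probability $\pi_{m,k}=\min\{1,2^m\sqrt{Kk/T}\}$ it tests a uniformly random action of $\mathcal A_m$. With the remaining probability it idles.

An idle level plays any action in the active set of largest index. Test results are used as follows.

- The first successful calibration test of $a$ sets $v_m(a)=v$.
- When all of $\mathcal A_m$ has references, define $\mathcal A_{m+1}=\{a\in\mathcal A_m: v_m(a)\ge\max_{b\in\mathcal A_m}v_m(b)-10\Delta_m\}$.
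- A monitoring test of $a$ raises an *alarm* if $B>2n_m\Delta_m$ or $|v-v_m(a)|>2\Delta_m$. An alarm ends the epoch. Unfinished tests and pending results are discarded, and each level idles until its next block.

Stuck walkers can raise an alarm because an action that could be evaluated earlier can still be evaluated later, unless its entry law has changed. A replay makes at most $T^2$ moves, so the algorithm runs in polynomial time.

## 4. Analysis

### 4.1 Warm-up: layered signals

**Theorem 1.** *For a layered problem, let $\Lambda=\sum_{h=0}^D\min\{S_0,\dots,S_h\}$. With probability at least $1-\delta$, NSD-Replay satisfies*

$$\mathrm{Reg}(T)=O\big(\lambda^4(\sqrt{KLT}+Ld+\Lambda)\big).$$

Each round of delay is charged at the width of the narrowest layer seen so far. Wide layers that follow a narrow one cost nothing in width. The proof is in Appendix C.

### 4.2 Main results for Markov signals

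**Theorem 2.** *For every absorbing chain, with probability at least $1-\delta$, NSD-Replay satisfies*

$$\mathrm{Reg}(T)=O\big(\lambda^6(\sqrt{KLT}+Ld+\tau_*)\big).$$

The constants in both theorems are absolute. Theorem 2 is proved in Appendix D. The determinant yields a set of $O(\log\tau_*)$ states whose removal leaves a fundamental matrix with trace $\tilde O(\tau_*)$. It also controls how quickly real users reach these states. For the other states we use conservation of users: apart from unfamiliar entries, a walker can only get stuck where a real user is currently standing. A potential argument shows that, outside $\tilde O(\tau_*)$ rounds, all such states have long enough lists.

**Lower bounds and minimax rates.** The next result shows that both theorems are tight. It is proved in Appendix E.

**Theorem 3.** *Let $d=0$. Up to factors polylogarithmic in $K$, $T$ and $D$, the minimax expected regret over problems with at most $L$ segments is*

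$$\min\{T,\ \sqrt{KLT}+\Psi\},$$

*where the price of delay $\Psi$ is as follows.*

- *(a) Over chains with prescribed real relaxation times $\tau_1,\dots,\tau_S\ge1$: $\ \Psi=\tau_*$.*
- *(b) Over chains with $S$ signal states and mean delay at most $D\ge2$ from every state: $\ \Psi=\min\{S,L\}\,D^{S/(S+1)}$.*
- *(c) Over layered problems with widths $S_0,\dots,S_D\ge2$: $\ \Psi=\sum_{h=0}^D\min\{L,S_0,\dots,S_h\}$.*

### 4.3 Discussion

Theorem 2 gives sublinear delay terms for large chains as well as small ones, provided that few modes are slow. Suppose that the relaxation times are real, $k$ of them are at most $D$, and the others sum to $\sigma$. Then $C(\tau)\le(1+D/\tau)^ke^{\sigma/\tau}$, which gives $\tau_*=O(\sigma+kD^{k/(k+1)})$ for $k,D\ge1$.

The effective delay has a probabilistic meaning. Let $W$ be the number of steps that the algorithm of Wilson (1996) takes to connect all signal states to the outcomes. A formula of Marchal (2000) gives $\mathbb E(1+1/\tau)^{-W}=1/C(\tau)$. Informally, if an independent run of Wilson's algorithm starts in every round, $\tau_*$ is the time at which the first run finishes. Our proofs do not use this fact.

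With equal widths, Theorem 3(c) gives $\Psi=(D+1)\min\{S,L\}$, and the lower bound holds already in the one-signal model. Hence the delay term $D$ in the rate $\tilde O(\sqrt{LKST}+D)$ conjectured by Vernade et al. is too small.

Two qualifications are in order. Part (a) concerns the worst chain with a given spectrum, and other chains with that spectrum can be easier. In parts (b) and (c), when $L$ is small, the upper bound uses the parameters of the class to decide which signals to ignore.

## 5. Other Related Work

Esposito et al. (2023) study static regret with one immediate signal, and Baghi (2026) assumes a known action-to-signal map. Xu et al. (2021) study funnels whose stages are all observed without delay. Zhang et al. (2026) prove Bayesian regret bounds for progressively revealed Gaussian feedback with a known prior. None of these works bounds the price of delay for an unknown signal chain.

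For stationary bandits without signals, Lancewicki et al. (2021) exploit early arrivals when the delay is independent of the reward, which already gives a term sublinear in the mean of a geometric delay. For reward-dependent delays, their bounds involve an upper quantile of the delay, and Schlisselberg et al. (2026) obtain a term in its mean. Theorem 2 covers reward-dependent delays and changing entry laws.

Several of our tools are borrowed. Random re-testing at several scales comes from Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). Queues of past feedback appear in Joulani et al. (2013) and Mandel et al. (2015), and Fonteneau et al. (2010) build artificial trajectories from logged steps. Maystre and Russo (2022) and Cheikhi and Russo (2023) show statistical gains from pooling steps across trajectories. Lemma 1 is the abelian property of Diaconis and Fulton (1991). The random set in Lemma 4 is the root set of the random forest studied by Avena and Gaudillière (2018).

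## 6. Conclusions

When intermediate signals follow a Markov chain, the cost of waiting is governed by a determinant of its relaxation times, and it can be polynomially smaller than the mean delay. One algorithm achieves this bound and the optimal dependence on the number of changes without knowing either. It remains open to characterize the price of delay for each individual chain, to handle signals that reveal the state only partially, and to allow further actions along a user's path.

## Appendix A. Replays

We construct the process from independent random variables: infinite lists $(\xi_{s,k})_{k\ge1}$ of steps from each $s$, entry states $Z_{t,a}\sim p_t(a)$, and the learner's coins. User $t$ enters at $Z_{t,A_t}$, and each real step reads the next unread element of a list. Users keep moving after round $T$.

The joint law of actions and paths is unchanged if each user's whole path is instead drawn on arrival. An argument *in user order* refers to this second construction. In it, the path of user $t$ is a fresh chain started from $\mu_t:=p_t(A_t)$, given $A_t$ and all earlier paths.

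The *count vector* $u$ of a sequence of moves records the number of moves out of each signal state. Let

$$\mathrm{in}_u(y)=\sum_s\#\{k\le u(s):\xi_{s,k}=y\}.$$

This is nondecreasing in $u$. After moves with count vector $u$, starting from $z$, the number of walkers at a signal state $s$ is $z(s)+\mathrm{in}_u(s)-u(s)$.

With unlimited budget, moving the walkers to the end one at a time produces independent paths of the chain. So this replay terminates almost surely, and by part (i) below so does every other.

**Lemma 1.** *Let a terminating replay of $(z,N)$ have count vector $u$.*

- *(i) If $z'\le z$ and $N'\le N$, every permitted sequence of moves for $(z',N')$ has count vector at most $u$. In particular, the result of a replay does not depend on the order of moves.*
- *(ii) Increasing the budget cannot increase the number of stuck walkers. Adding one walker increases that number by $0$ or $1$.*

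*Proof.* (i) Consider the first move that would take the count vector $u'$ above $u$, say at $s$. Just before it, $u'\le u$ and $u'(s)=u(s)<N(s)$. Also

$$1\le z'(s)+\mathrm{in}_{u'}(s)-u'(s)\le z(s)+\mathrm{in}_u(s)-u(s).$$

So the first replay could still have moved at $s$, a contradiction.

(ii) The number of absorbed walkers is nondecreasing in $u$, which gives the first claim. For the second, move the added walker last. The earlier stuck walkers stay at exhausted states. ∎

## Appendix B. From Failed Tests to Regret

A block is *clean* if it lies in $[T]$ and $p_t$ is constant on it. A *clean test* is a completed test in a clean block. Let $\Phi_m$ be the number of failed clean tests of level $m$. When the level is fixed, we write $n=n_m$ and $\Delta=\Delta_m$.

We repeatedly use a standard consequence of Ville's maximal inequality. For adapted indicators $Y_i$ with conditional means $\pi_i$, each of

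$$\sum Y_i\le2\sum\pi_i+\lambda,\qquad \sum Y_i\ge\tfrac12\sum\pi_i-\lambda\tag{2}$$

holds for all prefixes with probability at least $1-e^{-\lambda}$.

**Step 1: Low-probability events.** A *candidate* consists of a level, one of its clean blocks, and an action $a$. There are at most $KT$ candidates. Each has a deterministic entry law $\mu$ and mean reward $\rho$. Its query configuration $z$ is defined through the $Z_{t,a}$, whether or not the test is run. We assume the following events.

- **(E1)** For each candidate, the fraction of walkers that reach outcome $1$ with unlimited budget is within $\Delta/4$ of $\rho$. This follows from Hoeffding's inequality.
- **(E2)** For each candidate, $|B-\bar B|\le n\Delta/4$, where $\bar B$ is the conditional mean of $B$ given the process before round $t_0$. The query entries are independent of that past. By Lemma 1(ii), changing one of them changes $B$ by at most $1$, so McDiarmid's inequality applies.
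- **(E3)** For each candidate and each signal state $s$ that can be entered, $z(s)\le2n\mu(s)+\lambda$, and at least $6n\mu(s)-\lambda$ of the warm-up entries equal $s$. This follows from (2).
- **(E4)** The number of monitoring tests of each level satisfies the first bound in (2).

Call a reference $v_m(a)$ *wrong* at time $t$ if $|v_m(a)-\rho_t(a)|>5\Delta_m$. A clean block is *suspect* if it starts in monitoring mode with a wrong reference at its level. It is a *hit* if an action with a wrong reference is selected for testing. A suspect block in epoch $k$ is a hit with conditional probability at least $\pi_{m,k}/K$, so we also assume:

- **(E5)** For all $m$ and $k$, if epoch $k$ has at least $\lceil\lambda K/\pi_{m,k}\rceil$ suspect blocks of level $m$, then one of the first $\lceil\lambda K/\pi_{m,k}\rceil$ is a hit.

Each one-sided inequality in these events, and in those added in Appendices C and D, fails with probability at most $e^{-\lambda}$. In each of those appendices we use at most $2T^2$ states and at most four inequalities per candidate and state. There are then fewer than $30KT^3$ inequalities in total, and all hold with probability at least $1-\delta$.

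**Step 2: Alarms.** By Lemma 1 and (E1), every clean test satisfies

$$\rho-\Delta/4-B/n\le v\le\rho+\Delta/4.\tag{3}$$

Suppose that $p_t$ is constant throughout an epoch. The test that set a reference had $B\le n\Delta$, so $\bar B\le\frac54n\Delta$. A later test of the same action and level has the same entry law and a larger budget. Its $\bar B$ is therefore no larger, and its $B$ is at most $\frac32n\Delta$. By (3), the two values of $v$ differ by at most $2\Delta$, so there is no alarm. Thus every alarm requires a change inside its epoch, and there are at most $L$ epochs.

Conversely, if a clean monitoring test raises no alarm, (3) gives $|v_m(a)-\rho|\le2\Delta+\frac94\Delta<5\Delta$. An epoch therefore ends at most $d$ rounds after the end of its first hit.

**Step 3: Regret decomposition.**

**Lemma 2.** *On the events above,*

$$\mathrm{Reg}(T)=O\Big(\lambda^4(\sqrt{KLT}+Ld)+\lambda^2\sum_m2^m\Phi_m\Big).$$

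*Proof.* Call level $m$ *correct* at time $t$ if $\mathcal A_m$ is defined, all its references are set, and none is wrong. If all levels below $m$ are correct, induction shows that $\mathcal A_m$ contains an optimal action and that each of its actions has gap at most $20\Delta_{m-1}=40\Delta_m$. For $m=0$ this bound is trivial.

Charge round $t$ to level $m$ if $\mathcal A_m$ is defined and either the level is not correct or it is testing in that round. The active sets are nested. By considering the first level that is not correct, we see that the regret of a round is at most $40\Delta_m$ for some level $m$ to which it is charged, or at most $40\Delta_{\bar m}\le40/\sqrt T$.

Put $\alpha=\sqrt{KL/T}$. A level with $\Delta_m\le\alpha$ contributes at most $40\sqrt{KLT}$. For any other level, each block contributes $O(\lambda^22^m)$. A block with a charged round is of one of five types.

1. It is not clean, or it contains an epoch boundary or the moment at which $\mathcal A_m$ is defined. There are at most $3L$ such blocks.
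2. It is a calibration test. An action tested in pass $j$ has already failed $2^j-1$ times in the epoch. So there are at most $KL+2(\Phi_m+L)$ such blocks.
3. It waits at the end of a pass. An epoch has $O(\lambda)$ passes, so there are $O(\lambda L(1+d4^{-m}))$ such blocks.
4. It is a monitoring test. Since $\pi_{m,k}\le2^m\alpha$, (E4) bounds their number by $O(2^{-m}\alpha T+\lambda)$.
5. It is suspect. By (E5) and Step 2, their number is
$$O\Big(\sum_{k\le L}\big(\lambda K/\pi_{m,k}+d4^{-m}\big)\Big)=O\big(\lambda KL+\lambda2^{-m}\sqrt{KLT}+Ld4^{-m}\big).$$

Multiply by $O(\lambda^22^m)$, use $2^mKL\le KL/\alpha=\sqrt{KLT}$, and sum over the $\bar m\le\lambda$ levels. ∎

**Step 4: Unfamiliar entries.** Let $\nu_t(s)$ count the users who entered at $s$ in rounds $1,\dots,t$. For a clean test, let $\nu$ be this vector at the end of its warm-up. Define $z'=\min\{z,\nu\}$ on signal states and $z'=z$ on outcomes. Call the test *familiar* if $\|z-z'\|_1\le11\lambda2^m$.

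**Lemma 3.** *If at most $S'$ signal states can be entered, at most $S'2^{-m}$ clean tests of level $m$ are not familiar. A familiar test succeeds if the replay of $z'$ with some budget $N\le N_{t_0-1}$ leaves at most $5\lambda$ walkers stuck.*

*Proof.* If $z(s)>\nu(s)$, then (E3) gives $n\mu(s)<\lambda/2$, and hence $z(s)\le2\lambda$. In all later tests of the level, $\nu(s)$ is at least this value of $z(s)$. The intervals $(\nu(s),z(s)]$ of different tests are therefore disjoint subsets of $[0,2\lambda]$. So $\|z-z'\|_1$ sums to at most $2\lambda S'$ over the tests, which proves the first claim.

For the second, Lemma 1(ii) gives $B\le5\lambda+11\lambda2^m\le n\Delta$. ∎

## Appendix C. Proof of Theorem 1

We may assume $\Lambda\le T$. Write $\sigma_h=\min_{i\le h}S_i$. For each $j\ge0$ with $2^j\le D$, select a layer $i_j\le2^j$ of width $\sigma_{2^j}$. The selected layers contain at most $\Lambda$ states in total.

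Let $Q_k(y)$ be the number of users among the first $k$ whose path visits $y$, with $Q_k=0$ for $k\le0$. Let $h_\mu(y)$ be the probability of visiting $y$ from entry law $\mu$. For $y$ in a selected layer, we add two events, both instances of (2):

- For each candidate, the unlimited replay of $z$ visits $y$ at most $2nh_\mu(y)+\lambda$ times.
- For all $k$, $\ Q_k(y)\ge\frac12\sum_{u\le k}h_{\mu_u}(y)-\lambda$. Here we argue in user order.

Call round $t$ *calm* if, for all $j$ and all $y$ in layer $i_j$,

$$Q_{t-2^{j+1}}(y)\ge\Big(1-\frac1{4\lambda}\Big)Q_t(y).$$

Fix $j$, $y$ and a residue class of $t$ modulo $2^{j+1}$. Each violation either raises $Q(y)$ from zero or multiplies it by at least $e^{1/(4\lambda)}$. So the class has at most $1+4\lambda\log T\le5\lambda^2$ violations. Since $2^j\sigma_{2^j}\le2\sum_{2^{j-1}<h\le2^j}\sigma_h$, at most $20\lambda^2\Lambda$ rounds are not calm.

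Consider a familiar clean test with a calm round $t$ in its middle. Let $U$ be the count vector of the unlimited replay of $z'$.

Users read each list in order of arrival. Thus $Q_k=\mathrm{in}_{Q_k}$ and $U=\mathrm{in}_U$ on every layer after the first. It follows that if $U\le Q_k$ on one layer, then $U\le Q_k$ on all later layers. As $z'\le\nu_t$, we have $U\le Q_t$ everywhere.

Take $y$ in layer $i_j$. We claim that $U(y)\le Q_{t-2^{j+1}}(y)$.

- If $Q_t(y)<4\lambda$, calmness and integrality give $Q_{t-2^{j+1}}(y)=Q_t(y)$.
- Otherwise, the warm-up gives $Q_t(y)\ge6nh_\mu(y)-\lambda$. Hence $U(y)\le\frac13Q_t(y)+\frac43\lambda\le\frac34Q_t(y)$, and calmness proves the claim.

Consequently $U\le Q_{t-h}$ on every layer $h$ with $2^j\le h<2^{j+1}$. This also holds for $h=0$. On layer $h$ we have $Q_{t-h}=N_t$, so $U\le N_t\le N_{t_0-1}$. No walker of $z'$ is stuck, and the test succeeds by Lemma 3.

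The middles of different tests are disjoint. Therefore

$$\Phi_m\le S_02^{-m}+20\lambda^2\Lambda/n_m=O(\lambda\Lambda2^{-m}),$$

and Lemma 2 proves the theorem. ∎

## Appendix D. Proof of Theorem 2

### D.1 The determinant

For $R\subseteq[S]$, let $F=[S]\setminus R$, and let $H=(I-P_{FF})^{-1}$, extended by zero outside $F$. This is the matrix of expected visits before leaving $F$. For $y\in F$, the ratio $H(x,y)/H(y,y)$ is the probability of reaching $y$ from $x$ before leaving $F$. By the Markov property,

$$H(x,y)H(y,s)\le H(x,s)H(y,y).\tag{4}$$

The same inequality holds for $G_q=(qI+I-P)^{-1}$ with $q\ge0$, which is a multiple of the fundamental matrix of $P/(1+q)$.

**Lemma 4.**

- *(i) $C(\tau)$ is a nonconstant polynomial in $1/\tau$ with nonnegative coefficients and constant term $1$. Also $C(\tau)\le e^{\operatorname{tr}G/\tau}$.*
- *(ii) $G_{1/\tau}\ge G/C(\tau)$.*
- *(iii) For every $\tau>0$ there is a set $R$ with $|R|+\operatorname{tr}H/\tau\le2\log C(\tau)$.*

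*Proof.* Put $A=I-P$ and $q=1/\tau$. Let $a(R)$ be the principal minor of $A$ on the complement of $R$, with $a([S])=1$. It is positive, because principal submatrices of $P$ have spectral radius below $1$. We have

$$C(1/q)=\frac{\det(qI+A)}{\det A}=\sum_R\frac{q^{|R|}a(R)}{\det A},\qquad \frac{d}{dq}\log C(1/q)=\operatorname{tr}G_q.$$

The matrix $G_q$ is nonincreasing in $q$, and (i) follows.

By (4), $\frac d{dq}G_q=-G_q^2\ge-(\operatorname{tr}G_q)G_q$. So $C(1/q)G_q$ is nondecreasing in $q$, which proves (ii).

For (iii), draw $R$ with probability proportional to $q^{|R|}a(R)$. Then

$$\mathbb E|R|=q\operatorname{tr}G_q\le\int_0^q\operatorname{tr}G_x\,dx=\log C(\tau).$$

Cramer's rule gives $\operatorname{tr}H=\sum_{y\notin R}a(R\cup\{y\})/a(R)$. Hence

$$q\,\mathbb E\operatorname{tr}H=\sum_{R'}\sum_{y\notin R'}\Pr(R=R'\cup\{y\})=\mathbb E|R|.$$

Some value of $R$ does at least as well as the average. ∎

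### D.2 Visit counts

Consider a system of walkers that starts empty and changes one step at a time. At each step, either a walker is added at a state drawn from some law $\mu$, or one walker takes a fresh step of the chain. The choice may depend on the past.

Fix $R$. Let $N$ be the current count vector and $M$ the current configuration on signal states. Define

$$J=\Big(\sum_{\text{additions}}\mu+\sum_{r\in R}N(r)P(r,\cdot)\Big)H .$$

**Lemma 5.** *For $s\in F$, each of the following holds at all times with probability at least $1-e^{-\lambda}$:*

$$N(s)\le2J(s)+2\lambda H(s,s),\tag{5}$$

$$N(s)+(MH)(s)\ge\tfrac12J(s)-\lambda H(s,s).\tag{6}$$

*Proof.* Put $\gamma=1/H(s,s)$ and $g(y)=\gamma H(y,s)\in[0,1]$. For $y\in F$ we have $g(y)=\gamma\mathbf 1\{y=s\}+(Pg)(y)$. For $\beta>-1$, consider

$$V=\prod_{\text{walkers}}\big(1+\beta g(\text{position})\big)\cdot\exp\Big(\frac{\beta\gamma}{1+\beta}N(s)-\beta\gamma J(s)\Big).$$

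Each kind of step multiplies $V$ by a factor with conditional mean at most $1$:

- For an addition, the mean is $(1+x)e^{-x}$ with $x=\beta\mu g$.
- For a move from $r\in R$, it is $(1+x)e^{-x}$ with $x=\beta(Pg)(r)$.
- For a move from $F\setminus\{s\}$, it is $1$.
- For a move from $s$, it is $(1-x)e^x$ with $x=\beta\gamma/(1+\beta)$.

So $V$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, $\log V\le\lambda$ at all times with the stated probability. Taking $\beta=1$ gives (5). Taking $\beta=-1/2$ and using $\log(1-g/2)\ge-g$ gives (6). ∎

### D.3 Counting failed tests

We may assume $\tau_*\le T$. Fix $R$ as in Lemma 4(iii) for $\tau=\tau_*$, and call its elements *roots*. Since $H(y,y)\ge1$ on $F$,

$$|R|\le2\lambda,\qquad \operatorname{tr}H\le2\lambda\tau_*,\qquad S\le2\tau_*\log\tau_*\le\min\{2\lambda\tau_*,2T^2\}.$$

Fix a level $m$. Let $h_\mu(r)=(\mu G)(r)/G(r,r)$ be the probability of reaching $r$ from $\mu$.

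**Step 1: What a test needs.** For a candidate, call a root *light* if $nh_\mu(r)\le1$, and *heavy* otherwise. The *ideal replay* of $z$ has budget zero at light roots and unlimited budget elsewhere. Let $U$ be its count vector. We add the following events for every candidate.

First, at most $2|R|+\lambda\le5\lambda$ walkers stop at light roots in the ideal replay. This follows from (2), since the expected number is at most $|R|$.

Second, applying (5) with an empty root set gives, for heavy $r$,

$$U(r)\le2n(\mu G)(r)+2\lambda G(r,r)\le4\lambda nh_\mu(r)G(r,r).\tag{7}$$

Third, applying (5) with the root set $R$ gives, for $s\in F$,

$$U(s)\le2J^\circ(s)+2\lambda H(s,s),\qquad J^\circ=\Big(n\mu+\sum_{r\in R}U(r)P(r,\cdot)\Big)H.\tag{8}$$

**Step 2: The lists of the roots.** Put

$$\tau=2^m\tau_*,\qquad C=C(\tau),\qquad w=\lceil2\tau\log(2C)\rceil.$$

Lemma 4(i) gives $C\le1+2^{-m}\tau_*$. Thus $w/n=O(2^{-m}\tau_*)$. Since $(1+1/\tau)^{-w}\le1/(2C)$, Lemma 4(ii) gives

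$$\frac GC\le G_{1/\tau}=\sum_{k\ge0}(1+1/\tau)^{-k-1}P^k\le\sum_{k<w}P^k+\frac G{2C}.$$

Fix a root $r$, and let $Y_u$ count the visits to $r$ among the first $w$ states of the path of user $u$. In user order, with conditional expectations, the last display and the Markov property give

$$\mathbb EY_u\ge\frac{h_{\mu_u}(r)G(r,r)}{2C},\qquad \mathbb EY_u^2\le2G(r,r)\,\mathbb EY_u.$$

For $\beta=1/(2G(r,r))$, the inequality $e^{-x}\le1-x+x^2/2$ yields $\mathbb Ee^{-\beta Y_u}\le e^{-\beta\mathbb EY_u/2}$. The visits of users $u\le t-w$ are all counted in $N_{t-1}(r)$. By Ville's inequality we may therefore add the event that, for all $t$,

$$N_{t-1}(r)\ge G(r,r)\Big(\frac{c_{t-w}(r)}{4C}-2\lambda\Big),\qquad c_t(r):=\sum_{1\le u\le t}h_{\mu_u}(r).\tag{9}$$

Call a clean test whose block starts at $t_1$ *early* if some heavy root has $c_{t_1-w}(r)<200C\lambda nh_\mu(r)$. If a test is not early, then (7) and (9) show that every round $t$ of its block satisfies

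$$U(r)\le N_{t-1}(r)/12\quad\text{for all }r\in R.\tag{10}$$

For light roots this holds because $U(r)=0$.

To count early tests, group them by a witnessing root $r$ and by the integer $j$ with $2^j\le nh_\mu(r)<2^{j+1}$. There are $O(\lambda^2)$ groups. Each test in a group adds at least $14\cdot2^j$ to $c(r)$. After $\lceil30C\lambda\rceil$ such tests and $w$ further rounds, the group can have no more members. The number of early tests is therefore

$$O\big(\lambda^2(C\lambda+w/n)\big)=O\big(\lambda^3(1+2^{-m}\tau_*)\big).$$

**Step 3: The lists of the other states.** Let $M_t$ be the configuration of real users in round $t$, after the new user has entered and before anyone moves. Then $N_t=N_{t-1}+M_t$, and conservation of users gives

$$M_t(s)=\nu_t(s)+\mathrm{in}_{N_{t-1}}(s)-N_{t-1}(s).\tag{11}$$

We add the events (5) and (6) for the real users and all $s\in F$. At this moment of round $t$, they hold with $N=N_{t-1}$, $M=M_t$ and

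$$J_t=\Big(\sum_{u\le t}\mu_u+\sum_{r\in R}N_{t-1}(r)P(r,\cdot)\Big)H.$$

With the convention $0/0=0$, define

$$\kappa_t=\sum_{y\in F}H(y,y)\frac{M_t(y)}{N_t(y)},$$

and call round $t$ *calm* if $\kappa_t\le1/(64\lambda)$. Since $N_T(y)\le T^2$, we have $\sum_tM_t(y)/N_t(y)\le1+2\log T\le\lambda$. Hence $\sum_t\kappa_t\le\lambda\operatorname{tr}H\le2\lambda^2\tau_*$, and at most $128\lambda^3\tau_*$ rounds are not calm.

Let $t$ be calm, and call $y\in F$ *occupied* if $M_t(y)\ge1$. For occupied $y$, calmness gives

$$N_{t-1}(y)\ge\tfrac{63}{64}N_t(y)\ge32\lambda H(y,y).\tag{12}$$

Together with (5), this implies $J_t(y)\ge\frac{15}{32}N_{t-1}(y)\ge\frac13N_t(y)$.

The vector $J_t$ is a nonnegative combination of rows of $H$. So (4) gives $J_t(y)H(y,s)\le J_t(s)H(y,y)$. Consequently, for all $s\in F$,

$$(M_tH)(s)\le J_t(s)\sum_{y\text{ occupied}}\frac{M_t(y)H(y,y)}{J_t(y)}\le3\kappa_tJ_t(s)\le\tfrac14J_t(s).$$

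Now (6) gives $N_{t-1}(s)\ge\frac14J_t(s)-\lambda H(s,s)$. Using (12) once more,

$$J_t(s)\le5N_{t-1}(s)\quad\text{for occupied }s.\tag{13}$$

**Step 4: The remaining tests succeed.** Take a familiar clean test that is not early and has a calm round $t$ in its middle. The warm-up gives $\sum_{u\le t}\mu_u\ge12n\mu$. With (10), this yields $J^\circ\le J_t/12$. By (8), (12) and (13),

$$U(s)\le\Big(\frac56+\frac1{16}\Big)N_{t-1}(s)\le N_{t-1}(s)\quad\text{for occupied }s\in F.\tag{14}$$

Replay $z'$ with budget $N_{t-1}$, lowered to zero at the light roots. By Lemma 1, the count vector $u$ satisfies $u\le U$ and $u\le N_{t-1}$.

Suppose that a walker is stuck at a state $s$ that is not a light root. Then $u(s)=N_{t-1}(s)$, and

$$1\le z'(s)+\mathrm{in}_u(s)-N_{t-1}(s).$$

We bound the right side in two ways.

- The ideal replay leaves no walker at $s$, so $z(s)+\mathrm{in}_U(s)=U(s)$. The right side is thus at most $U(s)-N_{t-1}(s)$.
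- Since $z'\le\nu_t$ and $u\le N_{t-1}$, identity (11) shows that the right side is at most $M_t(s)$.

Hence $U(s)>N_{t-1}(s)$ and $M_t(s)\ge1$. This contradicts (10) if $s$ is a root, and (14) otherwise.

Walkers are therefore stuck only at light roots. Their number there is at most that in the ideal replay, which is at most $5\lambda$. By Lemma 3, the test succeeds.

**Step 5: Conclusion.** A failed clean test is unfamiliar, or early, or has no calm round in its middle. Therefore

$$\Phi_m\le S2^{-m}+O\big(\lambda^3(1+2^{-m}\tau_*)\big)+\frac{128\lambda^3\tau_*}{n_m}=O\big(\lambda^3(1+2^{-m}\tau_*)\big).$$

Since $2^m\le\sqrt T$ and $\bar m\le\lambda$, Lemma 2 proves the theorem. ∎

## Appendix E. Proof of Theorem 3

For the upper bounds we apply Theorems 1 and 2 with $\delta=1/T$.

For the lower bounds we use a known result. On Bernoulli bandits with immediate rewards and at most $L$ segments, every learner has expected regret $\Omega(\min\{T,\sqrt{KLT}\})$ on some instance (Vernade et al., 2020, Proposition 1 with $D=0$; see also Lattimore and Szepesvári, 2020, Chapter 15). These instances embed in (a) and (b) by entering the outcomes directly. They embed in (c) through two disjoint deterministic paths with known outcomes. It remains to prove lower bounds of order $\min\{T,\Psi\}$, up to logarithmic factors.

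**Part (a).** The upper bound is Theorem 2.

For the lower bound, arrange the states in a path. A user at state $i$ advances with probability $1/\tau_i$ and otherwise stays. The matrix $G$ is triangular with diagonal $(\tau_i)$. The last state leads to an outcome $b$, drawn once by a fair coin. Action $1$ enters at the start of the path. Every other action enters an outcome directly and has mean $1/2$.

The time $W$ needed to cross the path is a sum of independent geometric variables, so

$$\mathbb E(1+1/\tau)^{-W}=\prod_i(1+\tau_i/\tau)^{-1}=1/C(\tau).$$

Markov's inequality at $\tau=\tau_*$ gives $\Pr(W\le\tau_*/4)\le e^{1/4}/\tau_*$.

Fix $t\le\lceil\tau_*/4\rceil$. By a union bound, the probability that some user has crossed the path before round $t$ is at most $e^{1/4}/4<1/3$. The pair consisting of this event and, on its complement, the action $A_t$ is independent of $b$. On the complement, the expected regret of the round is $1/4$. Each of these rounds thus costs at least $1/6$, for a total of at least $\min\{T,\tau_*\}/24$. Some fixed value of $b$ attains this average.

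**Part (b), lower bound.** Let $k=\min\{S,\lceil\log D\rceil\}$. Consider a path as above with $k$ states and relaxation times $D/k$. Its effective delay $\tau_0$ satisfies $\tau_0\ge(D/(k\tau_0))^k$, so

$$\tau_0\ge\frac{D^{k/(k+1)}}k\ge\frac{D^{S/(S+1)}}{ek}.$$

Take $g=\min\{L,\lfloor S/k\rfloor\}\ge\min\{L,S\}/(2k)$ disjoint copies with independent hidden outcomes. In the $i$th segment of $\lceil\tau_0/4\rceil$ rounds, action $1$ enters the $i$th copy. The last segment extends to $T$. The argument of part (a) applies in each segment and gives regret $\Omega(\min\{T,g\tau_0\})$, as required.

**Part (b), upper bound.** Put $x=D^{S/(S+1)}$. The eigenvalues of $G$ have modulus at most $D$, so $C(\tau)\le(1+D/\tau)^S$.

- If $2x\le D$, then $C(2x)\le(D/x)^S=x$, and hence $\tau_*\le2x$.
- If $2x>D$, Lemma 4(i) gives $\tau_*\le\max\{e,\operatorname{tr}G\}\le\max\{e,SD\}\le3Sx$.

Theorem 2 therefore gives the claimed bound when $S\le\max\{L,\log D\}$.

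Otherwise $S>L$ and $D\le ex$. Ignore the signals, and set $d=\lceil2D\rceil\lceil\log_2T\rceil$. Treat a user's outcome as its entry state, observed with lag $d$, and use outcome $0$ if the user has not finished within $d$ steps. By Markov's inequality and the Markov property, this changes each mean by at most $1/T$. Theorem 2, applied with an unused one-state chain, gives $\tilde O(\sqrt{KLT}+LD)$.

**Part (c), upper bound.** Let $h_0$ be the first layer with $S_{h_0}\le L$. Treat it as the entry layer, observed with lag $d=h_0$. The delay term of Theorem 1 becomes

$$Lh_0+\sum_{h=h_0}^D\min_{h_0\le i\le h}S_i=\Psi.$$

If there is no such layer, treat the outcome as the entry state with lag $D$, as in part (b).

**Part (c), lower bound.** Fix $h$, put $\sigma_h=\min_{i\le h}S_i$, and let

$$g=\min\{L,\lfloor\sigma_h/2\rfloor\}\ge\tfrac13\min\{L,\sigma_h\}.$$

Place $g$ pairs of disjoint deterministic paths in layers $0,\dots,h$. In each pair, an independent fair coin decides which path leads to outcome $1$; the other leads to outcome $0$. If $h<D$, the outcomes are reached through two fixed paths in the later layers.

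In the $i$th segment of $h+1$ rounds, action $1$ enters one path of the $i$th pair, and all other actions enter the other. The last segment extends to $T$. No user leaves layer $h$ of this pair before the last of these $h+1$ actions has been chosen. Each of these rounds therefore costs $1/2$ in expectation, and the regret is at least $\frac12\min\{T,g(h+1)\}$.

Finally,

$$\Psi=\sum_{h=0}^D\min\{L,\sigma_h\}\le\big(1+\log(D+1)\big)\max_h\,(h+1)\min\{L,\sigma_h\}.$$

Choosing the maximizing $h$ completes the proof. For equal widths, the maximizer is $h=D$, and the construction lies in the one-signal model. ∎
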